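# Better-Reply Flows of Nonholonomic Ky Fan Inequalities in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The phase portraits of the better-reply flows of a smooth equilibrium problem are determined without any monotonicity assumption. The feasible set is closed and convex, has dimension at least four, and its recession cone is not a line. The bifunction is convex in its second variable and satisfies a generic bracket condition, and the solution set is nonempty, compact and triangulable. We prove that an inward flow whose rest points are the solutions can be turned into a better-reply flow, by a homeomorphism fixing the solutions and a change of speed, if and only if it gives the correct index to each component of the solution set. Consequently, when the feasible set is compact, almost every affine perturbation of the problem has the following property. For each solution of index $+1$ there is a smooth selection of better replies whose iterates always converge to a solution, and converge to the chosen one from almost every starting point. For almost every symmetric two-player game with at least five strategies, this gives a global version of a recent local learnability theorem of Du.

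**Keywords** Ky Fan minimax inequality · Better reply · Fixed-point index · Global convergence · Nonholonomic distribution

**Mathematics Subject Classification** 49J40 · 90C33 · 91A22 · 37C15 · 58A30

## 1 Introduction

The minimax inequality of Ky Fan [8] provides a solution of an equilibrium problem under assumptions of convexity, continuity and compactness. The standard convergence results for processes that move toward a solution ask for more, usually some form of monotonicity or the existence of a potential (see [4]).

Castellani and Giuli [5] proved an existence theorem on possibly unbounded subsets of $\mathbb R^n$ which needs no monotonicity. They attach to each point $x$ the set $F(x)$ of the points that improve on it, so that the solutions are the points where $F$ is empty. Their argument applies Brouwer's theorem to a continuous selection of a truncation of $\operatorname{co}F$, and the selection only serves to reach a contradiction. It is natural to ask whether a selection of $F$ can be chosen so that following it leads to a solution, and which solutions can be reached in this way.

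The local form of this question has been studied in game theory, where flows along improving directions are called myopic adjustment dynamics [21]. An isolated asymptotically stable equilibrium must have index $+1$ [6]. Hofbauer [12] proposed a converse for generic games, and Du [7] recently proved it for generic symmetric two-player games. That result concerns a neighborhood of one equilibrium. Globally convergent dynamics for nondegenerate games are constructed in [15], but they are not required to move along improving directions.

The purpose of this paper is to answer the global question. In dimension at least four, under a generic nonintegrability condition and mild assumptions on the feasible set and on the solution set, we show that the indices of the solutions are the only restriction that improvement places on the phase portrait. In particular, for a generic problem on a compact set, any solution of index $+1$ can be made to attract almost every starting point. The proof rests on an approximation theorem for differential forms which, as far as we know, is also new.

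## 2 The Problem and the Notations

Throughout the paper, smooth means $C^\infty$, and null refers to Lebesgue measure. Let $C\subseteq\mathbb R^n$ be a closed convex set with nonempty interior, and let $\Pi$ be the metric projection onto $C$. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be smooth, with $f(x,x)=0$ and $f(x,\cdot)$ convex on $C$ for each $x\in C$. We consider the *Ky Fan inequality*

$$\text{find } x\in C \text{ such that } f(x,y)\ge 0 \text{ for all } y\in C. \tag{1}$$

Its solution set is denoted by $S$, and we put

$$F(x)=\{y\in C: f(x,y)<0\},\qquad G(x)=\nabla_y f(x,y)\big|_{y=x}.$$

The elements of $F(x)$ are the *better replies* to $x$. By convexity, a point $x\in C$ belongs to $S$ if and only if $\langle G(x),y-x\rangle\ge0$ for all $y\in C$, that is, $x=\Pi(x-G(x))$. We also write

$$\Omega=\mathbb R^n\setminus S,\qquad E=\Omega\setminus\operatorname{int}C.$$

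**Better-reply fields.** For $x\in\mathbb R^n$ let

$$T(x)=\{\lambda(y-x):\lambda>0,\ y\in\operatorname{int}C\}.$$

The map $T$ has convex values and open graph. Moreover, $T(x)=\mathbb R^n$ if $x\in\operatorname{int}C$, and $0\notin T(x)$ otherwise. A bounded smooth vector field $u$ on $\mathbb R^n$ is said to be

- *admissible* if $u=0$ on $S$ and $u(x)\in T(x)\setminus\{0\}$ for each $x\in\Omega$;
- a *better-reply field* if it is admissible and $\langle G(x),u(x)\rangle<0$ for each $x\in C\setminus S$.

The flow $u^\tau$ of an admissible field maps $C$ into itself for $\tau\ge0$. By an orbit we always mean the part of an orbit which lies in $C$.

It is enough to construct these fields on $\Omega$. Indeed, let $u$ be a smooth nowhere zero selection of $T$ on $\Omega$, and let $\{\chi_j\}$ be a locally finite partition of unity on $\Omega$ with compact supports. If the numbers $c_j>0$ are small enough, then $(\sum_jc_j\chi_j)u$, extended by zero, is admissible and has the same oriented orbits in $\Omega$. We call this operation *slowing down*. In particular, better-reply fields exist, since the convex conditions defining them can be satisfied locally on $\Omega$ by constant vectors, and these can be patched by a partition of unity.

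If $v$ is a better-reply field, then $f(x,v^\tau(x))=\tau\langle G(x),v(x)\rangle+O(\tau^2)$ locally uniformly. Hence, after slowing down sufficiently, the time-one map $g=v^1$ is a smooth self-map of $C$ such that

$$g(x)\in F(x)\ \text{ for } x\in C\setminus S,\qquad g(x)=x\ \text{ for } x\in S. \tag{2}$$

**Indices.** Assume that $S$ is compact with finitely many components, and let $S'$ be one of them. For an admissible field $u$, let $\operatorname{ind}(u,S')$ be the Brouwer degree of $-u$ on a bounded open neighborhood of $S'$ whose closure misses $S\setminus S'$. Let $\operatorname{ind}(S')$ be the fixed-point index of $S'$ for the self-map $x\mapsto\Pi(x-G(x))$ of $C$. We refer to [10] for the fixed-point index.

The two notions are linked as follows. Let $U$ be a bounded relatively open neighborhood of $S'$ in $C$ whose closure misses $S\setminus S'$, and let $g:\operatorname{cl}U\to C$ be continuous.

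> (I) If the segment joining $g(x)-x$ to $u(x)$ misses the origin for every $x$ in the relative boundary of $U$, then the fixed-point index of $g$ on $U$ is $\operatorname{ind}(u,S')$.

Indeed, this index is the degree of $x-g(\Pi x)$ on the intersection of $\Pi^{-1}(U)$ with a large ball. At a point $x\notin C$, both $g(\Pi x)-x$ and $u(x)$ point from $x$ toward $C$. Therefore the linear homotopy between them has no zero on the boundary of that set. It follows from (I) that $\operatorname{ind}(v,S')=\operatorname{ind}(S')$ for every better-reply field $v$, because both $v(x)$ and $\Pi(x-G(x))-x$ have negative scalar product with $G(x)$ on $C\setminus S$.

**Nonholonomic forms.** A smooth nowhere zero 1-form $\alpha$ on an open subset of $\mathbb R^n$ is *nonholonomic* if the vector fields tangent to $\ker\alpha$, together with their iterated Lie brackets, span $\mathbb R^n$ at each point. We say that $G$ is nonholonomic if the form $\langle G,dx\rangle$ is.

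Let $X_1,\dots,X_{n-1}$ be a local frame of $\ker\alpha$ and put $c_{ij}=d\alpha(X_i,X_j)$. For every vector field $Y$ we have $\alpha([X_a,Y])=X_a(\alpha(Y))-d\alpha(X_a,Y)$, and the last term is a combination of $\alpha(Y)$ and the $c_{ab}$ with smooth coefficients. By induction, the value of $\alpha$ on $[X_{a_1},[\dots,[X_{a_r},[X_i,X_j]]\dots]]$ is $-X_{a_1}\cdots X_{a_r}c_{ij}$ plus a combination of such derivatives of lower order. Thus $\alpha$ is nonholonomic if and only if at each point at least one of the functions

$$X_{a_1}\cdots X_{a_r}c_{ij},\qquad r\ge0, \tag{3}$$

is different from zero. For instance, $G$ is nonholonomic wherever $G\ne0$ and $\operatorname{rank}(DG-DG^{\top})\ge4$, since restriction to a hyperplane lowers the rank of a 2-form by at most two.

Lastly, we shall use a standard smoothing fact. Let $h$ be locally Lipschitz on an open set, and let its derivatives along finitely many continuous vector fields be at least $2c$ almost everywhere, where $c$ is a positive continuous function. Then $h$ can be approximated, within any positive continuous error function, by a smooth function whose derivatives along those fields exceed $c$. This follows by mollifying and using a partition of unity. No change is needed near a closed set around which $h$ is already smooth.

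## 3 The Main Result

**Theorem 1** *Let $n\ge4$, let $C$ and $f$ be as in Section 2, and assume that*

- (i) *the recession cone of $C$ is not a line,*
- (ii) *$S$ is nonempty and homeomorphic to a compact polyhedron,*
- (iii) *$G$ is nonholonomic on $\operatorname{int}C\setminus S$.*

*For an admissible field $u$ the following statements are equivalent:*

- (a) *$\operatorname{ind}(u,S')=\operatorname{ind}(S')$ for each component $S'$ of $S$;*
- (b) *there exist a better-reply field $v$ and a homeomorphism $\Theta$ of $C$ which fixes every point of $S$ and maps the oriented orbits of $u$ onto those of $v$.*

*If they hold, $\Theta$ can be chosen arbitrarily close to the identity in the uniform distance, and such that it maps every null union of orbits of $u$ to a null set.*

Assumption (i) holds when $C$ is compact, an orthant or the whole space. In (ii), polyhedron means a finite simplicial complex, so every nonempty finite set and every nonempty compact semialgebraic set is allowed. We show in Section 4 that (iii) is generic.

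The main step of the proof is the following result.

**Theorem 2** *Let $n\ge4$, let $M\subseteq\mathbb R^n$ be open, and let $\alpha_s$, $s\in[0,1]$, be a smooth homotopy of nowhere zero 1-forms on $M$ with $\alpha_0$ nonholonomic. Let $O\subseteq M$ be an open set containing the closure in $M$ of the set where the homotopy is not stationary. For every continuous $\varepsilon:M\to(0,\infty)$ there is a diffeomorphism $\phi$ of $M$, equal to the identity outside $O$, such that*

$$\|\phi(x)-x\|<\varepsilon(x)\quad\text{and}\quad\|(\phi^*\alpha_0-\alpha_1)(x)\|<\varepsilon(x),\qquad\forall x\in M.$$

The scheme of splitting an error into elementary terms, each of which is removed by a fast oscillation, is due to Nash [17] and Gromov [11]. The use of compositions of flows goes back to the orbit theorem of Sussmann [20]. Agrachev and Caponigro [1] showed that flows tangent to a bracket-generating distribution on a closed manifold generate all diffeomorphisms isotopic to the identity, and Lemma 2 below applies this idea on the level sets of an auxiliary function. Flexibility results for curves and maps transverse to such distributions are given in [3, 14]. Here, instead, all the orbits of a flow must be made transverse by a single diffeomorphism.

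We begin with the choice of the auxiliary function.

**Lemma 1** *Let $n\ge4$ and let $\alpha$ be nonholonomic on an open set $V\subseteq\mathbb R^n$. For almost every polynomial $t$ of degree at most $n+1$, no level set of $t$ contains an $(n-2)$-dimensional submanifold of $V$ tangent to $\ker\alpha$.*

*Proof* By passing to a countable cover, we may assume that $\ker\alpha$ has a frame $X_1,\dots,X_{n-1}$ on $V$. Consider the following countable family of nowhere zero vector fields:

$$W=c_{ij}X_l+c_{jl}X_i+c_{li}X_j\quad\text{on }\{c_{ij}\neq0\},\qquad i,j,l\text{ distinct}, \tag{4}$$

$$W=(X_ac)X_b-(X_bc)X_a\quad\text{on }\{X_ac\ne0\},\qquad a\neq b, \tag{5}$$

where $c$ runs over the functions (3). We claim that every $(n-2)$-dimensional submanifold $L$ tangent to $\ker\alpha$ contains an arc of an integral curve of one of these fields. At each point of $L$, the tangent space $TL$ is a hyperplane of $\ker\alpha$ on which $d\alpha$ vanishes. There are two cases.

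- Some $c_{ij}$ is not identically zero on $L$. Since $n-1\ge3$, we can choose $l\ne i,j$. Where $c_{ij}\ne0$, the restriction of $d\alpha$ to the span of $X_i,X_j,X_l$ has rank two, and its kernel is generated by the field (4). The space $TL$ meets this span in an isotropic subspace of dimension at least two, and such a subspace contains the kernel. Hence the field (4) is tangent to $L$.
- All the $c_{ij}$ vanish on $L$. Among the functions (3) which are not identically zero on $L$, take one of least order. It has the form $X_ac$ with $c=0$ on $L$. Where $X_ac\neq0$, a count of dimensions gives $TL=\ker\alpha\cap\ker dc$. Hence the field (5) is tangent to $L$.

This proves the claim. Now fix a field $W$ of the family. For each $x$ in its domain, the linear map $t\mapsto(Wt,\dots,W^{n+1}t)(x)$ is onto $\mathbb R^{n+1}$, because $W(x)\ne0$ and the $(n+1)$-jet of $t$ at $x$ is arbitrary. The pairs $(x,t)$ at which this map vanishes form a submanifold of codimension $n+1$. Its projection to the space of polynomials is therefore null. A polynomial outside this projection is constant on no integral arc of $W$, and the conclusion follows. $\square$

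**Lemma 2** *Let $n\ge4$, let $V\subseteq\mathbb R^n$ be bounded and open, and let $\alpha$ be nonholonomic near $\operatorname{cl}V$. Let $t$ be a linear function with $\alpha\wedge dt\ne0$ on $\operatorname{cl}V$, and let $k$ be a smooth function with compact support in $V$. For each $\varepsilon>0$ there is a compactly supported diffeomorphism $\psi$ of $V$ such that*

$$\|\psi-\mathrm{id}\|<\varepsilon\quad\text{and}\quad\|\psi^*\alpha-\alpha-k\,dt\|<\varepsilon\quad\text{on }V.$$

*Proof* We may replace $t$ by an arbitrarily close polynomial given by Lemma 1. Then the distribution $D=\ker\alpha\cap\ker dt$ has rank $d=n-2$ and has no $d$-dimensional integral manifold in $V$. We denote by $e^{sX}$ the flow of a vector field $X$.

*Step 1: a loop of diffeomorphisms.* Fix $x\in\operatorname{supp}k$. Take compactly supported sections $Y_1,\dots,Y_d$ of $D$ which form a frame near $x$, and set

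$$\Psi_s=e^{s_1Y_1}\circ\dots\circ e^{s_dY_d},\qquad s\in\mathbb R^d.$$

We claim that there are arbitrarily small $s$ such that

$$d\Psi_s(D(x))\ne D(\Psi_s(x)). \tag{6}$$

Suppose that equality holds for all small $s$. Write $\Psi_s=\Psi'\circ\Psi''$ with $\Psi''=e^{s_jY_j}\circ\dots\circ e^{s_dY_d}$, and put $y=\Psi''(x)$. Equality holds for both $\Psi_s$ and $\Psi''$, so $d\Psi'(D(y))=D(\Psi_s(x))$. Therefore

$$\partial_{s_j}\Psi_s(x)=d\Psi'(Y_j(y))\in D(\Psi_s(x)).$$

The map $s\mapsto\Psi_s(x)$, which is an immersion near the origin, then parametrizes an integral manifold of $D$. This contradiction proves the claim.

Choose a small $s$ satisfying (6). Join the identity to $\Psi_s$ by running the flows of $Y_d,\dots,Y_1$ one after the other, and return along the same path. After a reparametrization this is a smooth loop, stationary near its endpoints, whose velocity is everywhere tangent to $D$. Condition (6) persists near $x$, so finitely many such loops take care of all points of $\operatorname{supp}k$. By concatenating them we obtain a smooth loop $\Phi_\theta$, $\theta\in\mathbb R/\mathbb Z$, of diffeomorphisms supported in a fixed compact subset of $V$, such that

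$$t\circ\Phi_\theta=t,\qquad\alpha(\partial_\theta\Phi_\theta)=0. \tag{7}$$

Put $\alpha_\theta=\Phi_\theta^*\alpha$. Each of the loops can be taken as $C^1$-close to the identity as we wish, so we may assume that $\|\Phi_\theta-\mathrm{id}\|<\varepsilon/2$ and $\|\alpha_\theta-\alpha\|<\varepsilon/2$.

*Step 2: a periodic correction.* Let $H=\ker dt$. Since $\alpha_\theta\wedge dt=\Phi_\theta^*(\alpha\wedge dt)\neq0$, the space $D_\theta=H\cap\ker\alpha_\theta$ is a hyperplane of $H$. By (6), for $x$ near $\operatorname{supp}k$ the hyperplanes $D_\theta(x)$ are not all equal, and hence they span $H(x)$.

Let $P_\theta:H\to D_\theta$ be the orthogonal projection, and let $R_\theta\in H$ be the vector orthogonal to $D_\theta$ with $\alpha_\theta(R_\theta)=1$. Denote by $\bar P$ and $\bar R$ their means with respect to $\theta$. Near $\operatorname{supp}k$ the operator $\bar P$ is positive definite on $H$, so we can define

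$$W_\theta=k\,\bigl(R_\theta-P_\theta\bar P^{-1}\bar R\bigr).$$

These smooth compactly supported fields satisfy

$$dt(W_\theta)=0,\qquad\alpha_\theta(W_\theta)=k,\qquad\int_0^1W_\theta\,d\theta=0.$$

In particular, $Z_\theta=\int_0^\theta W_\sigma\,d\sigma$ is periodic in $\theta$ and tangent to the level sets of $t$.

*Step 3: the oscillation.* For $\delta>0$ define

$$\Lambda_\theta=\Phi_\theta\circ e^{\delta Z_\theta},\qquad\psi(x)=\Lambda_{t(x)/\delta}(x).$$

Each $\Lambda_\theta$ preserves $t$. Hence $\psi$ is a compactly supported diffeomorphism, with inverse $y\mapsto\Lambda_{t(y)/\delta}^{-1}(y)$. By the chain rule,

$$\psi^*\alpha=\Lambda_\theta^*\alpha+\delta^{-1}\alpha(\partial_\theta\Lambda_\theta)\,dt\qquad\text{at }\theta=t(x)/\delta.$$

The first term is $\alpha_\theta+O(\delta)$. To compute the second one, put $y=e^{\delta Z_\theta}(x)$, so that $y=x+O(\delta)$ and $\partial_\theta y=\delta W_\theta(x)+O(\delta^2)$. From (7) we get

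$$\alpha(\partial_\theta\Lambda_\theta(x))=\alpha\bigl((\partial_\theta\Phi_\theta)(y)\bigr)+\alpha_\theta|_y(\partial_\theta y)=\delta k(x)+O(\delta^2).$$

All the estimates are uniform in $x$ and $\theta$. Thus $\psi^*\alpha=\alpha_\theta+k\,dt+O(\delta)$ and $\psi(x)=\Phi_\theta(x)+O(\delta)$, and it suffices to take $\delta$ small. $\square$

*Proof of Theorem 2* We first split the homotopy into elementary steps. Let $\{\chi_i\}$ be a locally finite partition of unity on $M$ with compact supports, and put $\sigma_i=\chi_1+\dots+\chi_i$ and $\sigma_0=0$. For fixed $i$, the homotopy

$$\gamma_s(x)=\alpha_{\sigma_{i-1}(x)+s\chi_i(x)}(x)$$

is stationary outside a compact subset of $O\cap\operatorname{supp}\chi_i$. Subdivide $[0,1]$ finely, and split each increment $\gamma_{s'}-\gamma_s$ by a finite partition of unity subordinate to small balls. For a ball with center $z$, choose orthonormal linear coordinates whose differentials add up to a multiple of $\gamma_s(z)$. Add the corresponding part of the increment one coordinate at a time. If the subdivision is fine enough and the balls are small enough, all the intermediate forms are so close to $\gamma_s(z)$ on the ball that they are linearly independent of each coordinate differential.

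Doing this for $i=1,2,\dots$ gives a sequence

$$\eta_0=\alpha_0,\qquad\eta_j=\eta_{j-1}+k_j\,dt_j,$$

which on each compact set is eventually equal to $\alpha_1$. Here $t_j$ is linear and $k_j$ has compact support in a bounded open set $V_j$ with $\operatorname{cl}V_j\subseteq O$. The family $\{V_j\}$ is locally finite in $M$, and $\eta_{j-1}\wedge dt_j\ne0$ on $\operatorname{cl}V_j$.

By local finiteness we can decrease $\varepsilon$ so that, for every $j$, each form within $\varepsilon$ of $\eta_{j-1}$ is linearly independent of $dt_j$ on $\operatorname{cl}V_j$. We also require

$$\varepsilon(x)\le\min\{1,\tfrac12\operatorname{dist}(x,\mathbb R^n\setminus M)\}. \tag{8}$$

Starting from $\phi_0=\mathrm{id}$, we construct $\phi_j=\phi_{j-1}\circ\psi_j$, with $\psi_j$ supported in $V_j$, such that

$$\|\phi_j-\phi_{j-1}\|<2^{-j}\varepsilon,\qquad\|\phi_j^*\alpha_0-\phi_{j-1}^*\alpha_0-k_j\,dt_j\|<2^{-j}\varepsilon.$$

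This is possible by Lemma 2. Indeed, $\phi_{j-1}^*\alpha_0$ is nonholonomic, it is within $\varepsilon$ of $\eta_{j-1}$ by the previous steps, and $\phi_{j-1}$ is uniformly continuous on $\operatorname{cl}V_j$.

The sequence $\{\phi_j\}$ is eventually constant on each compact set. Its limit $\phi$ is an injective local diffeomorphism which satisfies the required estimates. By (8), $\phi:M\to M$ is proper and maps each component into itself. Hence it is onto. $\square$

The next lemma is a form of Hopf's theorem. It is the place where (i) and (ii) are used.

**Lemma 3** *Assume $n\ge4$, (i) and (ii). If two admissible fields coincide on $E$ and have the same index at each component of $S$, then they are homotopic relative to $E$ as maps $\Omega\to\mathbb R^n\setminus\{0\}$.*

*Proof* The sets $E$ and $N=C\setminus S$ are topological manifolds with common boundary $\partial C\setminus S$, so $(\Omega,E)$ has the homotopy type of a CW pair. The obstructions to the homotopy lie in the groups $H^q(\Omega,E;\pi_q(\mathbb S^{n-1}))$, $q\geq n-1$ [19, Chapter 8]. By excision, these are cohomology groups of $(N,\partial N)$. Since $C$ is connected and $S\ne\emptyset$, the manifold $N$ has no compact component. Hence the groups vanish for $q\ge n$.

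The remaining obstruction belongs to $H^{n-1}(\Omega,E;\mathbb Z)$. Its image in $H^{n-1}(\Omega;\mathbb Z)$ is the difference of the pullbacks of a generator of $H^{n-1}(\mathbb R^n\setminus\{0\};\mathbb Z)$ under the two fields. By Alexander duality, $H_{n-2}(\Omega)\cong H^1(S)$ is free, and $H_{n-1}(\Omega)$ is generated by the boundaries of isolating neighborhoods of the components of $S$. Since the indices agree, the universal coefficient theorem shows that this image is zero.

By the exact sequence of the pair, it remains to check that $H^{n-2}(E;\mathbb Z)=0$. The manifold $E$ is homotopy equivalent to its interior $\mathbb R^n\setminus C$. By radial projection from an interior point of $C$, it is also homotopy equivalent to $\mathbb R^n\setminus C_\infty$, where $C_\infty$ is the recession cone. If $C_\infty$ is not a subspace, take $z\in C_\infty$ with $-z\notin C_\infty$; the complement of $C_\infty$ is then star-shaped about $-z$. If $C_\infty$ is a subspace of dimension $l$, its complement is empty or has the homotopy type of $\mathbb S^{n-1-l}$, and $l\ne1$ by (i). In all cases the group vanishes. $\square$

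*Proof of Theorem 1* Assume (b). Let $S'$ be a component of $S$ and let $U$ be as in (I). For small $\tau>0$, statement (I) shows that the fixed-point index of $u^\tau$ on $U$ is $\operatorname{ind}(u,S')$. The conjugate map $\Theta\circ u^\tau\circ\Theta^{-1}$ has the same index on $\Theta(U)$. This map moves each point $x$ of the relative boundary of $\Theta(U)$ forward along a nontrivial arc of its $v$-orbit, and these arcs have uniformly small diameter. The displacement therefore makes an acute angle with $v(x)$. Using (I) again, we obtain $\operatorname{ind}(u,S')=\operatorname{ind}(v,S')=\operatorname{ind}(S')$.

Now assume (a), and fix a better-reply field $v_0$.

*Step 1: adjustment near the boundary.* If $\partial C\setminus S$ is empty, let $\tilde u$ be $u$ on $C$ and $v_0$ outside $C$, and put $\kappa=\mathrm{id}$. Otherwise, let $\rho$ be the signed distance from $\partial C$, positive inside $C$. This function is concave, and at $x\in\partial C$ each of its supergradients has positive scalar product with each vector of $T(x)$. The superdifferential is upper semicontinuous with compact values. Hence there are an open neighborhood $V\subseteq\Omega$ of $\partial C\setminus S$ and a positive continuous function $c$ on $V$ such that

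$$\langle p,u(x)\rangle\ge2c(x),\qquad\langle p,v_0(x)\rangle\ge2c(x)$$

for every supergradient $p$ of $\rho$ at $x\in V$.

Smooth $\rho$ and subtract a positive function which is very small together with its differential. This gives a smooth function $\beta$ on $V$ such that $\beta<0$ on $\partial C\setminus S$, $d\beta(u)>c$ and $d\beta(v_0)>c$. Moreover, $|\beta-\rho|$ can be made smaller than any prescribed positive continuous function. Put

$$Q=\{x\in C\cap V:\beta(x)\le0\},\qquad\Sigma=\{x\in C\cap V:\beta(x)=0\}.$$

If $|\beta-\rho|$ is small enough, $Q$ is closed in $\Omega$. Choose a smooth $\zeta:\Omega\to[0,1]$ which equals one near $E$ and zero near $(C\setminus S)\setminus\{\beta<0\}$, and set

$$\tilde u=(1-\zeta)u+\zeta v_0.$$

The linear homotopy from $u$ to $\tilde u$ consists of nowhere zero selections of $T$ on $\Omega$. So $\tilde u$ has the same indices as $u$.

In $V$, both $\rho$ and $\beta$ increase at rate at least $c$ along the integral curves of $u$ and of $\tilde u$. Consequently, if $|\beta-\rho|$ is small enough, each point of $Q$ lies on a unique short integral arc of either field going from $\partial C\setminus S$ to $\Sigma$. The lengths of these arcs can be made smaller than any prescribed positive continuous function on $\Omega$. By strict monotonicity, the times needed to reach their endpoints depend continuously on the point. An orbit which has crossed $\Sigma$ never returns to $Q$.

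Let $\kappa$ be the identity on $C\setminus Q$. For $y\in\Sigma$, let it map the $u$-arc ending at $y$ onto the $\tilde u$-arc ending at $y$, linearly in time. If the arcs are short compared with their distance from $S$, then $\kappa$ is a homeomorphism of $C$. It fixes $S$, it is as close to the identity as we wish, and it maps the oriented orbits of $u$ onto those of $\tilde u$. If $N_0$ is a null union of $u$-orbits, then $\kappa(N_0)\cap Q$ is covered by the preimages of $N_0\setminus Q$ under the local flow of $\tilde u$ at rational times. Hence $\kappa(N_0)$ is null.

*Step 2: adjustment in the interior.* By (a) and Lemma 3, whose proof involves only the values of the fields on $\Omega$, there is a homotopy $u_s$ of nowhere zero fields on $\Omega$ from $v_0$ to $\tilde u$ which is stationary on $E$. Let $\alpha=-\langle G,dx\rangle$. Then $\alpha(u_s)>0$ on, and hence near, the closed subset

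$$\bigl((C\setminus S)\times\{0\}\bigr)\cup\bigl((\partial C\setminus S)\times[0,1]\bigr)$$

of $(C\setminus S)\times[0,1]$. Being positive on $u_s(x)$ is an open convex condition on a covector. A partition of unity therefore gives a smooth family of 1-forms $\alpha_s$ on $C\setminus S$ which satisfies $\alpha_s(u_s)>0$ everywhere and equals $\alpha$ near that closed subset.

Apply Theorem 2 on $M=\operatorname{int}C\setminus S$, with a set $O$ which misses a neighborhood of $\partial C\setminus S$. Take $\varepsilon$ satisfying (8) and so small that every form within $\varepsilon$ of $\alpha_1$ is positive on $\tilde u$. The resulting diffeomorphism $\phi$ satisfies $(\phi^*\alpha)(\tilde u)>0$, that is,

$$\langle G,\phi_*\tilde u\rangle<0\quad\text{on }M.$$

Define $v=\phi_*\tilde u$ on $M$ and $v=v_0$ on $E$. This field is smooth on $\Omega$, since it equals $v_0$ near $\partial C\setminus S$. After slowing down, it is a better-reply field.

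By (8), $\phi$ extends by the identity to a homeomorphism of $C$. It can be taken arbitrarily close to the identity, and it preserves null sets because it is smooth on $M$. The map $\Theta=\phi\circ\kappa$ has all the required properties. $\square$

**Remark 1** For real analytic $G$, assumption (iii) is necessary for the conclusion with $\Theta$ arbitrarily close to the identity. If (iii) fails at a point $z$, Nagano's theorem [16] gives a hypersurface through $z$ which is orthogonal to $G$. Better-reply orbits can cross it only in the direction of $-G$. By rotating a better-reply field near $z$, we get an admissible field $u$ with the same indices and with $u(z)=G(z)$. A short arc of its orbit through $z$ crosses the hypersurface in the opposite direction, so it cannot be uniformly approximated by an arc of a better-reply orbit.

The restriction on the dimension enters through Lemma 1. For $n=3$ the distribution $D$ of Lemma 2 is a line field, and so it is always integrable. The next example shows that this difficulty is not due to the method.

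**Example 1** Theorem 2 is false for $n=3$. Take $\alpha_0=dx_3-x_2\,dx_1$ on $\mathbb R^3$, and let $\alpha_1$ be an overtwisted contact form inducing the same orientation. The two forms are homotopic through nowhere zero forms because $\mathbb R^3$ is contractible. The form $\alpha_1$ has a transverse unknot with nonnegative self-linking number (see [9]), and so does every form sufficiently close to it. By Bennequin's inequality [2], no pullback of $\alpha_0$ under an orientation-preserving diffeomorphism has such a knot.

## 4 Particular Cases

By Theorem 1, to build a better-reply flow with a given behavior it is enough to build any admissible flow with that behavior and with the correct indices. We now use this to obtain convergence.

### 4.1 The Case of Finitely Many Solutions

**Theorem 3** *Let $n\ge4$ and assume (i) and (iii). Suppose that $S$ is finite, that each solution has index $\pm1$, and that the indices add up to $1$. Let $S_0$ be any nonempty set of solutions of index $+1$. Then there is a better-reply field such that*

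- *every orbit converges to a solution,*
- *each point of $S_0$ is asymptotically stable,*
- *the points whose orbits do not converge to a point of $S_0$ form a closed null subset of $C$.*

*The same statements hold for the iterates of a smooth map $g:C\to C$ satisfying (2).*

*Proof* By Theorem 1 and (2), it is enough to construct an admissible field with these three properties and with the correct indices. Let $S=\{p_1,\dots,p_{2l+1}\}$, where $l$ solutions have index $-1$, and let $j$ be the cardinality of $S_0$.

*A model.* Write $x=(x',x_n)$. Starting from $\|x'\|^2/2$ and creating cancelling pairs of critical points, we obtain a Morse function $m$ on $\mathbb R^{n-1}$ which equals $\|x'\|^2/2$ for $\|x'\|\geq1$. We arrange that its critical points are $j$ minima, $l$ points of Morse index one and $l+1-j$ points of Morse index two. Put $h(x)=m(x')+x_n^2/2$. Label the critical points $z_i$ of $h$ so that the minima correspond to the points of $S_0$, and the points of Morse index one to the solutions of index $-1$. Let $Z=\{z_1,\dots,z_{2l+1}\}$.

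Take a smooth convex body $K$ which lies in the slab $-1\le x_n\le0$ and contains all the points of the slab with $\|x'\|\le1$. Then $Z\subseteq\partial K$. Outside $K$, let $\nu$ be the gradient of the distance from $K$. We have

$$\langle\nabla h,\nu\rangle>0\quad\text{outside }K. \tag{9}$$

Indeed, if $\|x'\|\le1$, then $\nu=(0,\operatorname{sign}x_n)$. Otherwise $\nabla h(x)=x$, and (9) follows from $0\in K$.

*Placing the model in $C$.* After a translation, we may assume that $0\in\operatorname{int}C\setminus S$ and that the $p_i$ lie on distinct rays from the origin. Let $\gamma$ be the gauge of $C$. Choose a smooth function $a\ge0$ on the unit sphere with $a(p_i/\|p_i\|)=(1-\gamma(p_i))/\|p_i\|$ and $a>0$ in all other directions. The function

$$R_0(x)=\gamma(x)+\|x\|\,a(x/\|x\|)$$

is Lipschitz, positively homogeneous and positive away from the origin. It equals one on $S$ and exceeds one on $\partial C\setminus S$.

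For small $c>0$, apply the smoothing fact of Section 2 to $\max\{c\|x\|,2R_0(x)-1\}$ on $\Omega\setminus\{0\}$. We get a continuous proper function $R$ on $\mathbb R^n$ which is smooth with positive radial derivative on $\Omega\setminus\{0\}$. It equals $c\|x\|$ near the origin, equals one on $S$, and exceeds one on $\partial C\setminus S$, and hence on $E$.

The radial identification of the unit sphere with $\partial K$, from an interior point of $K$, can be changed by an isotopy so that it sends each $p_i/\|p_i\|$ to $z_i$. It then extends to a diffeomorphism $e_0$ of $\mathbb R^n$ which maps the closed unit ball onto $K$, and the radial rays outside the ball onto the outer normal rays of $K$. Put

$$e(x)=e_0\bigl(R(x)\,x/\|x\|\bigr),\qquad e(0)=e_0(0).$$

This is a homeomorphism of $\mathbb R^n$ with $e(p_i)=z_i$, and it is a diffeomorphism from $\Omega$ onto $\mathbb R^n\setminus Z$.

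The sets $K\setminus Z$ and $e(E)$ are disjoint and closed in $\mathbb R^n\setminus Z$. Take a smooth $\chi:\mathbb R^n\setminus Z\to[0,1]$ equal to one near the first and to zero near the second, and define

$$Y=-\chi\nabla h-(1-\chi)\nu.$$

By (9), $dh(Y)<0$. Let $u$ be the pullback of $Y$ under $e$, slowed down. At $x\in E$, the vector $u(x)$ is a positive multiple of $-x$. Hence $u$ is admissible.

*The indices.* The linear homotopy between $Y$ and $-\nabla h$ has no zero outside $Z$. We can also make $e$ a diffeomorphism near $p_i$ by a change in an arbitrarily small neighborhood of $p_i$: replace the radial derivative of $R$ there by a smooth positive function with the same integral along each ray. Thus $\operatorname{ind}(u,p_i)$ is the local degree of $\nabla h$ at $z_i$. By the choice of labels, it equals $\operatorname{ind}(p_i)$.

*The dynamics.* The function $h\circ e$ is continuous, has compact sublevel sets, and strictly decreases along the nonconstant orbits of $u$. Since $S$ is finite, every orbit converges to a point of $S$. The points of $S_0$ are strict local minima of $h\circ e$, so they are asymptotically stable and their basins are open.

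Let $z_i=(z_i',0)$ be a critical point which is not a minimum. Near $z_i$, the first $n-1$ components of $Y$ are $-\chi\nabla m(x')$. Therefore an orbit of $Y$ converging to $z_i$ eventually lies in $W^s\times\mathbb R$, where $W^s$ is the stable manifold of $z_i'$ for $-\nabla m$. This set is null, and so is its preimage under $e$. The points attracted to $p_i$ are covered by the images of that preimage under $u^{-1},u^{-2},\dots$. Hence they form a null set. $\square$

Since an asymptotically stable isolated solution has index $+1$, no other choice of $S_0$ is possible. If $C$ is compact, the indices always add up to one. In particular, no regularity of the solution is needed in the following case.

**Corollary 1** *Let $n\ge4$, let $C$ be compact, and assume (iii). If problem (1) has a unique solution, then it is globally asymptotically stable for some better-reply field, and for the iterates of some smooth map satisfying (2).*

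**Remark 2** On unbounded sets, the condition on the sum of the indices follows from the coercivity condition of [5], provided that the sublevel set involved contains all the solutions. Precisely, let $\mu$ be continuous and quasiconvex, let $C_r=\{x\in C:\mu(x)\le r\}$ be nonempty and bounded, and let $\mu<r$ on $S$. Assume that for each $x\in C$ with $\mu(x)=r$ there is $y\in C$ with $\mu(y)<r$ and $f(x,y)\le0$. The proof of [5, Theorem 1] shows that every solution on $C_r$ solves (1). Hence $S$ is also the solution set on the compact convex set $C_r$. Since $C_r$ coincides with $C$ near $S$, the indices are the same for the two problems, and they add up to one.

**Example 2** Let $C=\mathbb R^4$ and $f(x,y)=\langle G(x),y-x\rangle$, where

$$G(x)=\nabla p(x)+\epsilon\,(-x_2,x_1,-x_4,x_3),\qquad p(x)=\tfrac14\sum_{i=1}^4(x_i^2-1)^2.$$

We have $\langle G(x),x\rangle>0$ for $\|x\|>2$, so Remark 2 applies with $\mu=\|\cdot\|$ and $r=3$. For small $|\epsilon|$ there are 81 solutions, all nondegenerate, and the origin has index $+1$.

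If $\epsilon=0$, every better-reply flow decreases $p$. The sixteen minima of $p$ are then asymptotically stable, and no nonconstant orbit converges to the origin. Thus (iii) cannot be dropped from Theorem 3. If $\epsilon\ne0$ is small, $DG-DG^\top$ has rank four. Theorem 3 then gives a better-reply flow which carries almost every point of $\mathbb R^4$ to the origin.

### 4.2 The Case of a Generic Problem

For $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider the bifunction

$$f_{A,b}(x,y)=f(x,y)+\langle Ax+b,y-x\rangle.$$

Its operator is $G_{A,b}(x)=G(x)+Ax+b$.

**Corollary 2** *Let $n\ge4$, let $C$ and $f$ be as in Section 2, and let $C$ be compact. For almost every $(A,b)$, the problem associated with $f_{A,b}$ satisfies the assumptions of Theorem 3. In particular, it has a solution of index $+1$. For each such solution $x^*$ there is a smooth map satisfying (2) whose iterates converge to a solution from every point of $C$, and to $x^*$ from almost every point.*

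*Proof* Consider the triples $(x,A,b)$ with $G_{A,b}(x)\ne0$. Locally, choose a frame of $G_{A,b}(x)^\perp$ which is a smooth function of the vector $G_{A,b}(x)$. We can vary $A$ freely while adjusting $b$ so that this vector stays fixed. Hence the map $(x,A,b)\mapsto(c_{ij})_{i<j}$ is a submersion. By parametric transversality, for almost every $(A,b)$ the map $x\mapsto(c_{ij})_{i<j}$ has rank $(n-1)(n-2)/2\ge3$ at each of its zeros. At such a zero its differential cannot vanish on a hyperplane, so some $X_ac_{ij}$ is different from zero. This proves (iii).

The solutions correspond bijectively, through $x=\Pi y$, to the points $y$ such that

$$N_A(y):=G(\Pi y)+A\Pi y+y-\Pi y=-b.$$

By the commutativity of the fixed-point index, the index of an isolated solution is the local degree of $N_A$ at the corresponding point. The map $(A,y)\mapsto(A,N_A(y))$ is locally Lipschitz. By Rademacher's theorem and the area formula, for almost every $(A,b)$ it is differentiable, with invertible differential, at every preimage of $(A,-b)$. For these parameters the solutions are isolated and have index $\pm1$. Since $C$ is compact, they are finitely many and their indices add up to one. $\square$

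### 4.3 The Case of a Symmetric Game

Let $B$ be the payoff matrix of a symmetric two-player game with $n+1$ pure strategies. Let $C$ be the simplex of mixed strategies, regarded as a subset of its affine hull, and put $f(x,y)=\langle Bx,x-y\rangle$. The solutions of (1) are the symmetric Nash equilibria. A better-reply field vanishes at these equilibria and satisfies $\langle Bx,v(x)\rangle>0$ elsewhere on $C$. Hence it defines a single-population myopic adjustment dynamic.

The linear map which sends $B$ to the affine operator $G$ is onto. Therefore Corollary 2, applied to the zero bifunction, and Theorem 3 give the following result.

**Corollary 3** *For almost every symmetric two-player game with at least five pure strategies, and for each of its symmetric equilibria $x^*$ of index $+1$, there is a smooth myopic adjustment dynamic with the following properties. Every orbit converges to a symmetric equilibrium, $x^*$ is asymptotically stable, and the basin of $x^*$ is open and has full measure in the simplex.*

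For these games, the asymptotic stability of $x^*$ is the conclusion of [7, Theorem 1], which also covers games with fewer strategies. The statements about all orbits and about the basin are new. They do not conflict with the example of Hofbauer and Swinkels described in [13], which shows that cycling cannot be avoided by adjustment rules depending continuously on the payoffs. Here the dynamic is chosen separately for each game.

## 5 Conclusions and Further Developments

Under assumptions (i)–(iii), in dimension at least four, we have shown that the phase portraits of the better-reply flows of a smooth Ky Fan inequality are exactly those of the admissible flows with the correct indices. For generic problems on compact sets, the map $F$ used in [5] to prove existence therefore has a smooth selection whose iterates converge globally. Any solution of index $+1$ can be prescribed as their limit from almost every starting point.

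The same theorem shows that improvement by itself does not guarantee convergence. Any nowhere zero smooth field on a closed ball in $\operatorname{int}C\setminus S$ extends to an admissible field with the correct indices, because the ball is contractible. So, under (i)–(iii) and for $n\geq4$, even a strongly monotone problem has better-reply flows with attracting cycles.

Our results are existence statements and do not provide an algorithm. The construction uses the location of the solutions, and it gives no uniform lower bound for the cosine of the angle between $v$ and $-G$. It would be useful to know how large this cosine can be kept.

Three further questions are not settled here. Example 1 excludes Theorem 2 in dimension three, but we do not know whether Corollary 2 holds there. For a game with several populations, the inequality $\langle G,v\rangle<0$ only controls the sum of the players' marginal gains, and requiring each player to gain leads to several 1-forms at once. Finally, we have kept the feasible set fixed. For the quasiequilibrium problems of [5], the better replies to an infeasible point need not fill a half-space of directions, and obstructions other than the index may appear.

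## References

1. Agrachev, A.A., Caponigro, M.: Controllability on the group of diffeomorphisms. Ann. Inst. H. Poincaré Anal. Non Linéaire **26**, 2503–2509 (2009)
2. Bennequin, D.: Entrelacements et équations de Pfaff. Astérisque **107–108**, 87–161 (1983)
3. Bhowmick, A.: The h-principle for maps transverse to bracket-generating distributions. arXiv:2205.04323 (2022)
4. Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M.: Nonlinear Programming Techniques for Equilibria. Springer, Berlin (2019)
5. Castellani, M., Giuli, M.: A generalized Ky Fan minimax inequality on finite-dimensional spaces. J. Optim. Theory Appl. **190**, 343–357 (2021)
6. Demichelis, S., Ritzberger, K.: From evolutionary to strategic stability. J. Econ. Theory **113**, 51–75 (2003)
7. Du, S.: A note on learnable Nash equilibrium. arXiv:2606.22701 (2026)
8. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
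9. Geiges, H.: An Introduction to Contact Topology. Cambridge University Press, Cambridge (2008)
10. Granas, A., Dugundji, J.: Fixed Point Theory. Springer, New York (2003)
11. Gromov, M.: Partial Differential Relations. Springer, Berlin (1986)
12. Hofbauer, J.: Some thoughts on sustainable/learnable equilibria. Manuscript (2003)
13. Hofbauer, J., Sigmund, K.: Evolutionary game dynamics. Bull. Am. Math. Soc. **40**, 479–519 (2003)
14. Martínez-Aguinaga, J., del Pino, Á.: Classification of tangent and transverse knots in bracket-generating distributions. arXiv:2210.00582 (2022)
15. Milionis, J., Papadimitriou, C., Piliouras, G., Spendlove, K.: Nash, Conley, and computation: impossibility and incompleteness in game dynamics. arXiv:2203.14129 (2022)
16. Nagano, T.: Linear differential systems with singularities and an application to transitive Lie algebras. J. Math. Soc. Japan **18**, 398–404 (1966)
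17. Nash, J.: $C^1$ isometric imbeddings. Ann. Math. **60**, 383–396 (1954)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
19. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
20. Sussmann, H.J.: Orbits of families of vector fields and integrability of distributions. Trans. Am. Math. Soc. **180**, 171–188 (1973)
21. Swinkels, J.M.: Adjustment dynamics and rational play in games. Games Econ. Behav. **5**, 455–484 (1993)
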